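# Agnostic Active Learning Without Knowing the Noise Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price and Zhou gave an agnostic active learner that is within a factor $O(\log|H|)$ of optimal for every class $H$ and every marginal, up to constants in the noise and the error. Their learner is told the noise rate, and so is the optimum it competes with. We ask what this one number is worth.

It can be worth an exponential factor. For thresholds on $n$ suitably weighted points, error $O(\mathrm{OPT})$ takes $O(\log n)$ labels if $\mathrm{OPT}$ is known, whatever its value, and $\Omega(n)$ labels if it is not. We give a polynomial-time algorithm that does not know the noise rate and is $O(\log|H|)$-competitive with the best algorithm that does not know it either, at a constant loss in error.

We also show that the worst case over marginals is governed by the eluder dimension $\mathfrak e$ of $H$. For every fixed $C>1$, reaching error $C\cdot\mathrm{OPT}$ with probability $1-\delta$ takes between $\Omega(\mathfrak e\log\frac1\delta)$ and $O(\mathfrak e(\log^*\mathfrak e+\log\frac1\delta))$ labels.

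## 1 Introduction

An active learner sees unlabeled data for free and pays for each label it requests. Good choices can save a great deal: about $\log n$ noiseless labels locate a threshold among $n$ ordered points. How much of the saving survives noise depends on the class and the data. We will see that it also depends on what the learner is told about the noise.

We use the model of Price and Zhou [PZ23]. The learner knows a finite domain $X$, a distribution $D$ on $X$, and a class $H\subseteq\{0,1\}^X$ of size $N\ge2$. A query at $x$ returns a fresh label from an unknown conditional distribution. Write
$$\operatorname{err}(h)=\Pr[h(x)\ne y],\qquad \mathrm{OPT}=\min_{h\in H}\operatorname{err}(h),\qquad \|h-h'\|=\Pr_{x\sim D}[h(x)\neq h'(x)],$$
and let $h^*$ attain $\mathrm{OPT}$. Let $m^*(H,D,\eta,\varepsilon,\delta)$ be the least number of queries needed to find a hypothesis of error at most $\eta+\varepsilon$ with probability $1-\delta$, given the promise $\mathrm{OPT}\le\eta$.

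Building on the greedy method of Dasgupta [Das04], Price and Zhou come within a factor $O(\log N)$ of $m^*$ when $\varepsilon\gtrsim\eta$ and $\delta$ is constant, up to constant changes in $\eta$ and $\varepsilon$. Their algorithm uses $\eta$ to choose every query. An informative region can be trusted only if it is too heavy for the noise to corrupt, and $\eta$ says how heavy that is.

The noise rate is rarely known, and estimating it takes about $1/\mathrm{OPT}$ labels, which would erase the saving. So we ask: can a learner be competitive without knowing the noise rate, and how many labels does it then need?

**Our Results.** Call an algorithm *noise-oblivious* if it receives no promise about the labels. For $C\ge1$ and $\varepsilon\ge0$, let $m^\circ(H,D,C,\varepsilon,\delta)$ be the least $m$ for which some algorithm makes at most $m$ queries and, for every label distribution, returns $\hat h\in H$ with
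$$\operatorname{err}(\hat h)\le C\cdot\mathrm{OPT}+\varepsilon$$
with probability at least $1-\delta$. We assume $\delta\le1/3$ throughout. Our first result is an efficient algorithm that competes with this benchmark.

**Theorem 1.1 (Competitive Bound).** *Given $(H,D,C,\varepsilon,\delta)$, Algorithm 1 runs in polynomial time and makes*
$$O\left(\left(m^\circ(H,D,C,\varepsilon,\tfrac13)+\log\frac1\delta\right)\log\frac N\delta\right)$$
*queries. For every label distribution, its output has error $O(C\cdot\mathrm{OPT}+\varepsilon)$ with probability at least $1-\delta$.*

The overhead does not depend on the range of possible noise rates, and $\varepsilon=0$ is allowed. The change of benchmark from $m^*$ to $m^\circ$ is forced, even for thresholds and with unlimited computation.

**Theorem 1.2 (Lower Bound).** *Let $H$ be the thresholds on $n$ ordered points. For every $C\ge1$ there is a marginal $D$ such that*
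$$m^*(H,D,\eta,\gamma\eta,\tfrac1{100})=O(\log n+\gamma^{-2})\quad\text{for all }\eta\ge0\text{ and }\gamma\in(0,1],$$
*while $m^\circ(H,D,C,\varepsilon,\frac13)\ge n/6$ for all $\varepsilon\le(8C+1)^{-n}$.*

Thus a noise-oblivious learner can lose a factor $\Omega(N/\log N)$ against $m^*$, even when $m^*$ is evaluated at its worst noise rate. In terms of $\varepsilon$, the gap is $\log\frac1\varepsilon$ against $\log\log\frac1\varepsilon$.

**The worst marginal.** Our third and most technical result identifies the classes for which noise-oblivious learning is cheap under every marginal. The *eluder dimension* $\mathfrak e$ of $H$ [RV13, LKFS22] is the largest $k$ for which there are $h_0,\dots,h_k\in H$ and $x_1,\dots,x_k\in X$ with
$$h_i(x_i)\ne h_0(x_i)\quad\text{and}\quad h_i(x_j)=h_0(x_j)\ \text{ for all } j<i,\qquad i=1,\dots,k.\tag{1}$$
It equals $n$ for thresholds on $n$ points, and $d$ for a $d$-dimensional linear space of functions over $\mathbb F_2$.

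**Theorem 1.3 (Distribution-Free Bound).** *For every fixed $C>1$ and every class $H$,*
$$\mathfrak e\log\frac1\delta\ \lesssim\ \max_D\, m^\circ(H,D,C,0,\delta)\ \lesssim\ \mathfrak e\left(\log^*\mathfrak e+\log\frac1\delta\right),$$
*where the implied constants depend only on $C$.*

Here $\log^*$ is the iterated logarithm. The two sides match up to a constant once $\delta\le2^{-\log^*\mathfrak e}$. For constant $\delta$ we leave a gap of $\log^*\mathfrak e$. The upper bound has no dependence on $|X|$ or $\mathrm{OPT}$, but we do not claim that its algorithm is efficient.

### 1.1 Related Work

Disagreement-based learners, beginning with [BBL06], do not need the noise rate, and several adapt to unknown Tsybakov parameters [Han11, WS16]. Their bounds are not competitive with the optimum for the instance. They also contain factors of $\log\frac1\varepsilon$, which is the scale at which Theorem 1.2 takes place.

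Multiplicative guarantees were studied by Ailon, Begleiter and Ezra [ABE14] and recently by Soltani Moakhar et al. [SLG+26]. For $n$ equally weighted points, VC dimension $d$, disagreement coefficient $\theta$ and constant $C>1$, the latter use
$$O\left(\theta^2\log n\left(d\log\theta+\log\frac{\log n}\delta\right)\right)$$
labels. They also explain why estimating $\mathrm{OPT}$ first is too expensive. An example from [PZ23] shows that Theorem 1.1 can be exponentially better than bounds in terms of $\theta$.

**Example 1.4.** Take $N$ hypotheses, each writing its index in unary on $N$ points and in binary on $\log_2N$ further points, with $D$ uniform. Then $\theta=\Omega(N/\log N)$. Reading each binary point once gives $\hat h$ with $\mathbb E\|\hat h-h^*\|\le3\,\mathrm{OPT}$, so $m^\circ(H,D,10,0,\frac13)\le\log_2N$. Algorithm 1 therefore uses $O(\log^2N)$ labels for constant $\delta$.

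**Minimax bounds.** For additive error, Hanneke and Yang [HY15] describe the worst case over marginals through the star number, which is $2$ for thresholds. The eluder dimension has appeared in upper bounds for active learning, for instance in [ZN22]. Theorem 1.3 gives a problem for which it is both necessary and sufficient. A related result for least squares is the $O(d)$ bound of Chen and Price [CP19].

**Sparsification.** For fixed $h_0$, condition (1) defines the *chain length* of the sets $\{h\ne h_0\}$. Brakensiek and Guruswami [BG25] show that chain length controls weighted sparsification up to factors polylogarithmic in $|X|$; see also [LMW26]. We borrow their geometric weights for our lower bound. Our auxiliary Lemma B.1 is a one-sided sparsifier, and its proof follows their use of recursive subsampling and union closures.

A sparsifier does not by itself give a learner. The relevant sets are $\{h\ne h^*\}$, and $h^*$ is unknown. Most of the proof of Theorem 1.3 deals with this.

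**Future Work.** We do not know whether the $\log^*\mathfrak e$ term is necessary, or whether the bound of Theorem 1.3 can be attained in polynomial time. We also leave open whether the constant loss in error in Theorem 1.1 can be brought close to $1$.

## 2 Algorithm Overview

Algorithm 1 keeps the outline of [PZ23]: multiplicative weights produce a short list of candidates, and a tournament picks one.

**Known noise rate.** Suppose queries are drawn in proportion to a measure $\nu\le D/\eta$ of total mass $|\nu|$. Then $h^*$ is contradicted with probability at most $1/|\nu|$ per query. If the weighted hypotheses disagree with one another at several times this rate, the relative weight of $h^*$ grows.

**Unknown noise rate: initial attempt.** One could run this once for each dyadic value of $\eta$. That multiplies the query bound by the number of scales, which is $\log\frac1\varepsilon$ and can be as large as $N$. Theorem 1.2 shows that some instances do charge for each scale separately. On others the same queries serve all scales, and a competitive algorithm must exploit this.

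**Unknown noise rate: the challenge.** We instead put weights on *guesses* $\theta=(h,s)$, read as "$h$ has error at most $s$." One query distribution must now serve guesses with very different $s$. The constraint $\nu\le D/s$ for the largest $s$ would rule out the queries that separate the others.

So we leave $\nu$ unconstrained and let each guess decide how much to risk. Its *stake* at $x$ is
$$u_\theta(x)=\min\{\nu(x),\,D(x)/s\}.$$
When a label at $x$ contradicts $h$, the guess loses a fraction $u_\theta(x)/(2\nu(x))$ of its weight. A true guess then loses at rate $O(1/|\nu|)$, whatever its $s$. If $\lambda$ is the normalized weight, the total weight falls at rate at least $G_\lambda(\nu)/(2|\nu|)$, where
$$G_\lambda(\nu)=\sum_{x}\ \min_{y\in\{0,1\}}\ \sum_{\theta=(h,s):\,h(x)\ne y}\lambda(\theta)\,u_\theta(x).\tag{2}$$

Set $K=96$, and say that $g\in H$ *covers* $(h,s)$ if $\|g-h\|\le\varepsilon+2KCs$. The next lemma says that if no hypothesis covers much of the weight, some query measure makes progress.

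**Lemma 2.1 (Connection to the optimum).** *Let $m^\circ=m^\circ(H,D,C,\varepsilon,\frac13)$. Let $\lambda$ be a distribution on finitely many guesses with $s>0$, such that no $g\in H$ covers more than $\frac14$ of its mass. Then some measure $\nu$ has $|\nu|\le6Km^\circ$ and $G_\lambda(\nu)\ge4$.*

When some $g$ does cover a quarter of the weight, we list $g$ and delete the guesses it covers. Only the values of $s$ at which coverage changes matter, so we use the following set of at most $N^2$ guesses:
$$\Theta=\{(h,1):h\in H\}\ \cup\ \left\{\left(h,\frac{\|h-g\|-\varepsilon}{4KC}\right):h,g\in H,\ \|h-g\|>\varepsilon\right\}.$$

The tournament of [PZ23] uses $\eta$ to decide which pairs to compare. Comparing the farthest pair first removes this need. We take that idea from density estimation [MŠ08].

**Lemma 2.2.** *Given $L$ hypotheses, of which $g^*$ has the least error, $O(L\log\frac L\delta)$ queries suffice to find one of error at most $4\operatorname{err}(g^*)$ with probability $1-\delta$.*

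*Proof.* Take the farthest surviving pair, and stop if its distance is zero. Query $O(\log\frac L\delta)$ points from $D$ conditioned on their disagreement, and discard one that is wrong on at least half. Repeat, and return a survivor.

If $g^*$ meets an opponent at distance more than $3\operatorname{err}(g^*)$, each label goes against it with probability less than $\frac13$. So with probability $1-\delta$ it loses no such match. If it loses any other match, all hypotheses then surviving are within $3\operatorname{err}(g^*)$ of it. ∎

> **Algorithm 1: Competitive noise-oblivious learning**
>
> **Stage 1: Generate candidates.** Set $w\equiv1$ on $\Theta$, $\Pi=0$ and $\Lambda=\ln(2N^2/\delta)$. While $\Pi<\Lambda$ and $w\not\equiv0$, put $\lambda=w/|w|$ and do one of the following.
>
> 1. If some $g\in H$ covers more than $\frac14$ of $\lambda$, add $g$ to the list. Set the weight of every guess it covers to $0$, and increase $\Pi$ by $\frac14$.
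> 2. Otherwise, find $\nu$ of least mass with $G_\lambda(\nu)\ge4$. Query $x\sim\nu/|\nu|$ and receive $y$. Multiply the weight of each $\theta=(h,s)$ with $h(x)\ne y$ by $1-\frac{u_\theta(x)}{2\nu(x)}$, and increase $\Pi$ by $1/|\nu|$.
>
> **Stage 2: Select one.** Keep a maximal sublist with pairwise distances greater than $2\varepsilon$. Run Lemma 2.2 on it with failure probability $\delta/2$. If the list is empty, return any hypothesis.

**Remark.** The counter $\Pi$ decides when to stop, so the algorithm does not need to know $m^\circ$ either. Deletions and queries both reduce the reciprocal of the true guess's relative weight, in expectation. A single supermartingale therefore bounds both, and no capping of heavy balls is needed (Appendix A).

**Reaching the eluder dimension.** Theorem 1.3 cannot afford a factor $\log N$ and uses a different algorithm (Appendix B). It starts from the rule of Cohn, Atlas and Ladner [CAL94]: query a random point whenever the consistent hypotheses disagree on it. This makes at most $\mathfrak e$ queries and typically gives error $O(\mathfrak e\cdot\mathrm{OPT})$.

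Two steps then turn error $z\cdot\mathrm{OPT}$ into error $O(\log z)\cdot\mathrm{OPT}$, using $O(\mathfrak e)$ queries.

1. We find a region of mass $O(z\cdot\mathrm{OPT})$ outside which the current hypothesis differs from $h^*$ on mass only $O(\mathrm{OPT})$.
2. We relabel that region with a noise-tolerant version of the same rule. It passes through $O(\log z)$ relevant scales and errs on mass $O(\mathrm{OPT})$ at each. Its queries, summed over all scales, are charged to a single sequence of the form (1).

After $O(\log^*\mathfrak e)$ repetitions the factor is constant. A last use of the first step lowers it to any $C>1$.

## 3 Proof of Lemma 2.1

As in [PZ23], we run the optimal algorithm on a majority labeling. Here the majority is taken only among the guesses that claim the least noise. Those guesses can match any stake placed by the others.

Sort the guesses by $s$. Splitting the mass of one guess if necessary, write $\lambda=\lambda_{\rm lo}+\lambda_{\rm hi}$ with masses $\frac14$ and $\frac34$, where $s\le s_0$ on the support of $\lambda_{\rm lo}$ and $s\ge s_0$ on the support of $\lambda_{\rm hi}$. Let $f(x)$ be the majority value of $h(x)$ under $\lambda_{\rm lo}$.

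Run an optimal algorithm $\mathcal A$ on the deterministic labels $f$. Let $n(x)$ be its expected number of queries at $x$, and set $\nu=6Kn$. Then $|\nu|\le6Km^\circ$.

**Many guesses stake heavily against $f$.** For $\theta=(h,s)$, put $A=\{x:h(x)\ne f(x)\}$. Call $\theta$ *hidden* if $\sum_{x\in A}u_\theta(x)\le K$. In that case the set $B=\{x\in A:D(x)/s\le\nu(x)\}$ satisfies
$$D(B)\le Ks\qquad\text{and}\qquad n(A\setminus B)\le\tfrac16 .$$

Let $f'$ equal $h$ on $A\setminus B$ and $f$ elsewhere. It differs from $h$ only on $B$, so under the labels $f'$ we have $\mathrm{OPT}\le Ks$. A correct output $g$ on these labels satisfies
$$\|g-h\|\le\|g-f'\|+\|f'-h\|\le CKs+\varepsilon+Ks,$$
and so covers $\theta$.

With the same random bits, the runs of $\mathcal A$ on $f$ and $f'$ coincide unless the first one queries $A\setminus B$. This has probability at most $\frac16$. Hence the output on $f$ covers each hidden guess with probability at least $\frac23-\frac16=\frac12$. No output covers more than $\frac14$ of $\lambda$, so the hidden guesses have mass at most $\frac12$.

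The other guesses therefore have $\lambda_{\rm hi}$-mass at least $\frac14$. Defining
$$v(x)=\sum_{\theta=(h,s):\,h(x)\ne f(x)}\lambda_{\rm hi}(\theta)\,u_\theta(x),$$
we get $\sum_xv(x)\ge K/4$.

**These stakes are matched.** Let $u_0(x)=\min\{\nu(x),D(x)/s_0\}$. Guesses in $\lambda_{\rm hi}$ stake at most $u_0(x)$, so $v(x)\le\frac34u_0(x)$. Guesses in $\lambda_{\rm lo}$ stake at least $u_0(x)$, and those agreeing with $f(x)$ have mass at least $\frac18$.

The inner sum in (2) is thus at least $v(x)$ for $y=f(x)$, and at least $u_0(x)/8\ge v(x)/6$ for the other label. It follows that $G_\lambda(\nu)\ge K/24=4$. ∎

## 4 Conclusion

Knowing the noise rate can reduce the label complexity of agnostic active learning exponentially, so no learner without it can compete with $m^*$. Against the best learner that also lacks it, a logarithmic overhead is achievable in polynomial time. In the worst case over marginals, the number of labels needed is the eluder dimension, up to an iterated logarithm.

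## A Competitive Upper Bound

We may assume $C\ge4$. Raising $C$ to $4$ can only lower $m^\circ$, and changes the error bound by a constant factor. Lemma 2.2 applied to all of $H$ then gives $m^\circ=O(N\log N)$.

### A.1 The true guess

Let $\theta^*=(h^*,s^*)\in\Theta$, where $s^*$ is least subject to $s^*\ge\mathrm{OPT}$. It exists because $(h^*,1)\in\Theta$.

**Lemma A.1.** *If $g$ covers $\theta^*$, then $\|g-h^*\|\le\varepsilon+4KC\cdot\mathrm{OPT}$.*

*Proof.* Suppose $\|g-h^*\|>\varepsilon$, and let $s=(\|g-h^*\|-\varepsilon)/(4KC)$. Then $(h^*,s)\in\Theta$, and coverage gives $s\le s^*/2$. The minimality of $s^*$ implies $s<\mathrm{OPT}$. ∎

### A.2 The potential

**Lemma A.2.** *With probability at least $1-\delta/2$, some listed hypothesis covers $\theta^*$.*

*Proof.* Queries never set a weight to zero, so $w(\theta^*)=0$ exactly when $\theta^*$ has been covered. Let $Z=e^\Pi|w|/w(\theta^*)$ until that time, and $Z=0$ afterwards. We show that $Z$ is a supermartingale.

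A deletion multiplies $Z$ by at most $\frac34e^{1/4}<1$.

For a query, let $G_x$ be the term of (2) at $x$. Whatever the label, $|w|$ is multiplied by at most $1-G_x/(2\nu(x))$. Since $(1-b/2)^{-1}\le1+b$ on $[0,1]$, the ratio $|w|/w(\theta^*)$ is multiplied by at most
$$1-\frac{G_x}{2\nu(x)}+\mathbf 1[y\ne h^*(x)]\,\frac{u_{\theta^*}(x)}{\nu(x)}.$$
Using $u_{\theta^*}\le D/s^*$, the expectation of this factor is at most
$$1-\frac{G_\lambda(\nu)}{2|\nu|}+\frac{\mathrm{OPT}}{s^*|\nu|}\ \le\ 1-\frac1{|\nu|}\ \le\ e^{-1/|\nu|}.\tag{3}$$
This offsets the increase in $\Pi$.

By Lemma 2.1 the number of steps is bounded, so the final $Z$ has expectation at most $|\Theta|\le N^2$. If $\theta^*$ is never covered, the final $Z$ is at least $e^\Lambda=2N^2/\delta$. Markov's inequality finishes the proof. ∎

### A.3 Putting Everything Together

*Proof of Theorem 1.1.* By Lemmas A.1 and A.2, with probability $1-\delta/2$ the sublist in Stage 2 contains a hypothesis of error at most $(4KC+1)\mathrm{OPT}+3\varepsilon$. Lemma 2.2 loses a further factor of $4$.

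By Lemma 2.1, each query raises $\Pi$ by at least $1/(6Km^\circ)$. So Stage 1 makes $O(m^\circ\Lambda)$ queries and lists at most $4\Lambda+1$ hypotheses.

Let $L$ be the size of the sublist. Its members are more than $2\varepsilon$ apart, so the optimal algorithm identifies each of them from its noiseless labels with probability at least $\frac23$. A decision tree of depth $m^\circ$ has at most $2^{m^\circ}$ leaves, which gives $L\le\frac32\,2^{m^\circ}$. Stage 2 therefore makes $O(L\log\frac L\delta)=O(\Lambda(m^\circ+\log\frac1\delta))$ queries.

There are polynomially many steps. Finding $\nu$ is a linear program of polynomial size, with one auxiliary variable for each minimum in $u_\theta$ and in (2). To keep bit lengths polynomial, round each ratio $u_\theta(x)/\nu(x)$ down to a multiple of $1/\lceil|\nu|\rceil$. This adds at most $1/(2|\nu|)$ to (3), so the same proof works if each query raises $\Pi$ by $1/(2|\nu|)$. ∎

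## B Distribution-Free Upper Bound

### B.1 Notation

For a measure $\mu$ on $X$ and $A\subseteq X$, let
$$\operatorname{err}_\mu(h;A)=\sum_{x\in A}\mu(x)\Pr[y\ne h(x)\mid x].$$
We omit $\mu$ when it is $D$, and $A$ when it is $X$. For $V\subseteq H$, let $\operatorname{DIS}(V)$ be the set of points where two members of $V$ disagree. For $g\in H$, let $\mathcal U_g$ consist of all unions of sets $\{h\ne g\}$ with $h\in H$, including the empty set.

We will use the following fact.

> **(E)** Start with $V=H$. Repeatedly choose $x\in\operatorname{DIS}(V)$ and a label, and keep only the members of $V$ that give $x$ that label. This can be done at most $\mathfrak e$ times.

Indeed, (1) holds when $h_0$ is a final survivor and $h_i$ is a hypothesis removed at step $i$. Always choosing the majority label shows that $\log_2N\le\mathfrak e$.

### B.2 Locating the mistakes of a hypothesis

**Lemma B.1.** *For every $g\in H$, measure $\mu$ and $\gamma\in(0,1]$, there is a random $w:X\to\mathbb R_{\ge0}$ such that:*

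- *$w$ always has support of size $O(\mathfrak e/\gamma^3)$;*
- *$w(U)\ge\mu(U)$ always, for all $U\in\mathcal U_g$;*
- *$\mathbb E\,w(x)\le(1+\gamma)\mu(x)$ for all $x$.*

*Proof.* Let $B$ be a large constant times $\gamma^{-3}$. Let $\mathcal W$ be the compact set of $w\in[0,\mu(X)]^X$ that have support at most $B\mathfrak e$ and satisfy the second condition. We need the convex hull of $\mathcal W$ to meet $\{v:v\le(1+\gamma)\mu\}$. By the separation theorem, it suffices to find, for each $c:X\to\mathbb R_{\ge0}$, some $w\in\mathcal W$ with $\langle c,w\rangle\le(1+\gamma)\langle c,\mu\rangle$. Truncating at $\mu(X)$ preserves the second condition, so we ignore the upper limit.

Start from $w=\mu$. While its support has size $n>B\mathfrak e$, perform the following step with $\alpha=(\mathfrak e/n)^{1/3}$.

Let $Y$ be the $\lceil n/2\rceil$ support points with the smallest $c(x)w(x)$. On $Y$ we have $c(x)w(x)\le2\langle c,w\rangle/n$. Order $Y$ by nonincreasing $w$. Let $\mathcal P$ consist of all unions of sets $\{h\ne g\}\cap I$, where $h\in H$ and $I$ is a prefix of $Y$.

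The family $\mathcal P$ has VC dimension at most $\mathfrak e$. To see this, suppose it shatters $x_1,\dots,x_r$, listed in order. For each $i$, some set $\{h_i\ne g\}\cap I$ contains $x_i$ and none of the other points. The prefix $I$ contains $x_1,\dots,x_{i-1}$, so $h_i$ agrees with $g$ on those. This is (1).

By Sauer's lemma, $\ln|\mathcal P|\le\mathfrak e\ln(en/\mathfrak e)$. For large $B$ this is a small fraction of $\alpha^2n=\mathfrak e(n/\mathfrak e)^{1/3}$. Hoeffding's inequality and a union bound then give signs $\sigma\in\{\pm1\}^Y$ such that, for all $P\in\mathcal P$,
$$|\sigma(P)|\le\frac{\alpha n}{10},\qquad|\sigma(Y\setminus P)|\le\frac{\alpha n}{10},\qquad\sum_{x\in Y\setminus P}\sigma(x)c(x)w(x)\le\frac\alpha5\langle c,w\rangle .$$

Choose $P\in\mathcal P$ minimizing $\sigma(P)+\alpha|P|$. Comparing with $\emptyset$ gives $|P|\le n/10$. Comparing with $P\cup Q$ gives
$$\sigma(Q\setminus P)+\alpha|Q\setminus P|\ge0\qquad\text{for all }Q\in\mathcal P.$$
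Set $w'=w(1+\sigma)/(1-\alpha)$ on $Y\setminus P$, and $w'=w$ elsewhere. For $U\in\mathcal U_g$, the sets $Q_t=U\cap\{x\in Y:w(x)>t\}$ belong to $\mathcal P$. Hence
$$w'(U)-w(U)=\frac1{1-\alpha}\int_0^\infty\big(\sigma(Q_t\setminus P)+\alpha|Q_t\setminus P|\big)\,dt\ \ge\ 0 .$$

The step removes at least $(0.4n-0.1n)/2\ge n/10$ points from the support. It multiplies $\langle c,w\rangle$ by at most $(1+\alpha/5)/(1-\alpha)\le e^{3\alpha}$. The values of $\alpha$ in successive steps grow geometrically and sum to at most $30B^{-1/3}$. So the total factor is at most $1+\gamma$. ∎

**Lemma B.2 (Localization).** *Given $g\in H$, $\mu$ and $\gamma\in(0,1]$, one can use $O(\mathfrak e/\gamma^3)$ queries to find $R\subseteq X$ with*
$$\mathbb E\,\mu(R)\le\frac4\gamma\operatorname{err}_\mu(g).$$
*Moreover, for every $h\in H$, the set $A=\{h\ne g\}$ satisfies*
$$\mathbb E\,\mu(A\setminus R)\le(1+3\gamma)\operatorname{err}_\mu(h;A).$$

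*Proof.* Draw $w$ from Lemma B.1 and query each support point once. Let $T$ be the set of queried points whose label agrees with $g$. Choose $R\in\mathcal U_g$ maximizing
$$\mu(R)-(1+\gamma)\,w(R\cap T).$$

Comparing with $\emptyset$ gives $w(R\cap T)\le\mu(R)/(1+\gamma)$, and so
$$\mu(R)\le w(R)\le\frac{\mu(R)}{1+\gamma}+w(X\setminus T).$$
Thus $\mu(R)\le\frac{1+\gamma}\gamma w(X\setminus T)$, and $\mathbb E\,w(X\setminus T)\le(1+\gamma)\operatorname{err}_\mu(g)$.

Comparing with $R\cup A$ gives $\mu(A\setminus R)\le(1+\gamma)w(A\cap T)$. Every label in $A\cap T$ contradicts $h$, so $\mathbb E\,w(A\cap T)\le(1+\gamma)\operatorname{err}_\mu(h;A)$.

Both claims now follow from $(1+\gamma)^2\le1+3\gamma\le4$. ∎

### B.3 Relabeling a region

The next procedure trades unlabeled disagreement against conflicts with the labels, much as the selective classifiers of [GKKM20] do. Its query bound is a counting argument in the style of sample compression [LW86].

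**Lemma B.3.** *Given a measure $\mu$ of mass $M>0$, one can use $O(\mathfrak e)$ queries to find $f:X\to\{0,1\}$ with the following property. If $\operatorname{err}_\mu(h^*)\le\eta$ and $\eta>0$, then with probability at least $0.99$,*
$$\mu(f\ne h^*)=O\big(\eta\log(2+M/\eta)\big).$$
*The procedure does not use $\eta$.*

*Proof.* Rescale so that $M=1$. Set $k=\mathfrak e+4$, $t_j=2^jk$ and $R_0=X$.

In phase $j=1,2,\dots$, draw $t_j$ points from $\mu$ and query those in $R_{j-1}$. Let $\operatorname{miss}_j(V)$ count the labeled examples from phases $1,\dots,j$ on which at least one member of $V$ errs. Choose a nonempty $V_j\subseteq H$ maximizing
$$\frac{t_j}{12}\,\mu\big(R_{j-1}\cap\operatorname{DIS}(V)\big)-\operatorname{miss}_j(V).\tag{4}$$
Put $R_j=R_{j-1}\cap\operatorname{DIS}(V_j)$. On $R_{j-1}\setminus R_j$, let $f$ be the common value of the members of $V_j$.

Stop when $\mu(R_j)=0$ or after $ck$ queries, where $c$ is a large constant. Complete $f$ arbitrarily.

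The claim is trivial for $\eta>\frac12$. Otherwise let $J=\lfloor\log_2(1/\eta)\rfloor$. We analyze the first $J$ phases with the stopping rule removed, and show that they stay within the budget. Let
$$a_j=t_j\mu(R_j),\qquad E_j=\operatorname{miss}_j(\{h^*\}),\qquad V_j^+=V_j\cup\{h^*\}.$$
Note that $\mathbb E\,E_j\le2t_j\eta$. All sums below are over $1\le j\le J$.

**Mistakes in one phase.** Let $W_j$ be the part of $R_{j-1}\setminus R_j$ where $f\ne h^*$. Replacing $V_j$ by $V_j^+$ adds $W_j$ to the region in (4) and adds at most $E_j$ misses. By optimality,
$$\mu(W_j)\le12E_j/t_j,\qquad\text{so}\qquad\mathbb E\,\mu(W_j)\le24\eta.\tag{5}$$

**Marked examples.** Comparing $V_j$ with $\{h^*\}$ in (4) gives $\operatorname{miss}_j(V_j)\le a_j/12+E_j$. Hence $\operatorname{miss}_j(V_j^+)\le a_j/12+2E_j$.

Call a queried example *marked* if, for some $j\le J$, it was drawn by the end of phase $j$ and lies in $\operatorname{DIS}(V_j^+)$. Such an example is counted by $\operatorname{miss}_j(V_j^+)$. So the number $\ell$ of marked examples satisfies
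$$\ell\le\sum_j(a_j/12+2E_j).\tag{6}$$

**An auxiliary process.** Fix a string $\omega\in\{0,1\}^n$. Alongside the algorithm, maintain a set $V^\omega$, initially $H$. A draw in phase $j$ is a *hit* if it lands in the current set $S=R_{j-1}\cap\operatorname{DIS}(V^\omega)$. At the $i$th hit, if $i\le n$ and $\omega_i=1$, restrict $V^\omega$ to the hypotheses agreeing with $h^*$ at that point. The *exposure* is the sum of $\mu(S)$ over all draws.

The set $S$ is determined before each draw, and $1-\mu(S)/2\le e^{-\mu(S)/2}$. So $2^{-\text{hits}}e^{\text{exposure}/2}$ is a supermartingale. The probability of finishing phase $J$ with at most $n$ hits and exposure at least $6n$ is therefore at most $2^ne^{-3n}$. Since $\sum_{n\ge k}(4e^{-3})^n<0.001$, with probability at least $0.999$ this happens for no string of any length $n\ge k$. Assume that event.

**Total size of the regions.** Consider the run that restricts at exactly the unmarked hits. By (E) it restricts at most $\mathfrak e$ times, so it has at most $n=k+\ell$ hits. It therefore coincides with the run of some $\omega\in\{0,1\}^n$.

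Through the end of phase $j$, this run restricts only at points outside $\operatorname{DIS}(V_j^+)$, where all of $V_j^+$ agrees with $h^*$. So during phase $j$ we have $V^\omega\supseteq V_j^+$ and $S\supseteq R_j$. The exposure is thus at least $\sum_ja_j$, which gives $\sum_ja_j\le6(k+\ell)$. Substituting (6) and rearranging,
$$\sum_ja_j\le12k+24\sum_jE_j.$$
Since $\mathbb E\sum_jE_j\le4t_J\eta\le4k$, we have $\sum_ja_j=O(k)$ with probability at least $0.998$.

**Queries and final error.** Put $a_0=k$, and let $q$ be the number of queries in the first $J$ phases. The query probabilities in phase $j$ sum to $t_j\mu(R_{j-1})=2a_{j-1}$. Using $1+p\le e^p$ at each draw gives
$$\mathbb E\Big[2^q\exp\Big(-\sum_j2a_{j-1}\Big)\Big]\le1.$$
So $q=O(k)$ except with a further probability $0.001$. For large $c$, the budget is then not reached in these phases.

Later phases affect only $R_J$, and $\mu(R_J)=a_J/t_J=O(2^{-J})=O(\eta)$. By (5) and Markov's inequality, $\sum_j\mu(W_j)=O(J\eta)$ except with probability $0.001$. Adding these two contributions proves the lemma. ∎

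### B.4 A constant factor

**Lemma B.4.** *With $O(\mathfrak e(\log^*\mathfrak e+\log\frac1\delta))$ queries, one can find $g\in H$ such that $\|g-h^*\|=O(\mathrm{OPT})$ with probability at least $1-2\delta$.*

*Proof.* Fix any $\eta>0$ with $\eta\ge\mathrm{OPT}$, for the analysis only. We prove the bound $O(\eta)$. If $\mathrm{OPT}=0$, a small enough $\eta$ forces distance zero, since $X$ is finite.

**The starting point.** Starting with $V=H$, draw points from $D$. Query each one that lies in $\operatorname{DIS}(V)$, and restrict $V$ according to the answer. When $D(\operatorname{DIS}(V))=0$, take any $g_0\in V$. By (E) this makes at most $\mathfrak e$ queries.

Let $n=\lfloor\delta/(2\eta)\rfloor$. With probability at least $1-\delta/2$, the first $n$ steps agree with the run on the noiseless labels $h^*$. Write $V_i$ for the set after $i$ steps of that run. The masses $D(\operatorname{DIS}(V_i))$ are nonincreasing, and their expectations sum to at most $\mathfrak e$. So $\mathbb E\,D(\operatorname{DIS}(V_n))\le\mathfrak e/(n+1)\le2\mathfrak e\eta/\delta$. When the runs agree, both $g_0$ and $h^*$ lie in $V_n$. Hence, with probability at least $1-\delta$,
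$$\|g_0-h^*\|\le4\mathfrak e\eta/\delta^2.\tag{7}$$

**One round.** Given $g$, obtain $R$ from Lemma B.2 with $\mu=D$ and $\gamma=1$. If $D(R)>0$, relabel $R$ by applying Lemma B.3 to the restriction of $D$ to $R$. Keep the values of $g$ elsewhere, and call the resulting function $f$. Let $g'\in H$ be nearest to $f$, so that $\|g'-h^*\|\le2\|f-h^*\|$.

Suppose $\|g-h^*\|\le z\eta$ with $z\ge2$. Lemma B.2 gives $\mathbb E\,D(R)\le8z\eta$ and $\mathbb E\,D(\{g\ne h^*\}\setminus R)\le4\eta$. With probability at least $0.99$, neither quantity exceeds $200$ times its bound. Combining this with Lemma B.3, for an absolute constant $c_0\ge1$,
$$\mathbb E\|g'-h^*\|\le20z\eta\qquad\text{and}\qquad\Pr\big[\|g'-h^*\|\le c_0\eta\log_2z\big]\ge0.98.\tag{8}$$

**Iterating.** Choose a constant $z_0\ge2$ such that $2^{z/c_0}\ge4000c_0z$ for all $z\ge z_0$, and put $z_{i+1}=2^{z_i/c_0}$. The *height* of $g$ is the least $i\ge0$ with $\|g-h^*\|\le z_i\eta$.

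Run $T$ rounds, producing $g_1,\dots,g_T$, and let $\ell_r$ be the height of $g_r$. Since $z_{i+2}\ge2^{z_i}$, (7) gives $\ell_0=O(\log^*(\mathfrak e/\delta))$.

Let $\xi_r$ be the positive part of $\ell_r-\max\{\ell_{r-1}-1,0\}$. Conditioned on the past, (8) and Markov's inequality give
$$\Pr[\xi_r\ge1]\le\frac1{50},\qquad\Pr[\xi_r\ge i+2]\le20\cdot4000^{-i}\le\frac{4^{-i}}{50}\quad(i\ge1).$$
The conditional expectation of $2^{\xi_r}$ is therefore
$$1+\sum_{j\ge1}2^{j-1}\Pr[\xi_r\ge j]\le1.1 .$$
It follows that $\Pr[\sum_r\xi_r\ge T/4]\le(1.1\cdot2^{-1/4})^T\le0.93^T$.

Summing the inequalities $\ell_r\le\ell_{r-1}-\mathbf 1[\ell_{r-1}\ge1]+\xi_r$ shows that at most $\ell_0+\sum_r\xi_r$ of $g_0,\dots,g_{T-1}$ have positive height. Take $T$ to be a large constant times $\log^*\mathfrak e+\log\frac1\delta$. Then, with probability at least $1-2\delta$, more than half of them have height zero.

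We finish with the usual metric median [NY83]. Among balls centered at one of these hypotheses and containing more than half of them, take the smallest and return its center. Its radius is at most $2z_0\eta$, and it contains a hypothesis of height zero. The center is thus within $3z_0\eta$ of $h^*$. ∎

### B.5 Putting Everything Together

*Proof of the upper bound in Theorem 1.3.* Obtain $g$ from Lemma B.4 and condition on $\|g-h^*\|=O(\mathrm{OPT})$. Let $A=\{g\ne h^*\}$, and fix a small $\gamma>0$. We find a region of small mass that contains nearly all of the error of $g$ on $A$, and then learn passively on it.

**Finding the region.** Put $Q_0=\emptyset$ and $r=\lceil1/\gamma\rceil$. For $i<r$, apply Lemma B.2 to $g$ and the restriction of $D$ to $X\setminus Q_i$. Add the resulting set to $Q_i$ to form $Q_{i+1}$. Then $\mathbb E\,D(Q_r)=O(\mathrm{OPT}/\gamma^2)$.

Let $a_i=D(A\setminus Q_i)$ and $b_i=\operatorname{err}(g;A\setminus Q_i)$. On $A$, each label contradicts exactly one of $g$ and $h^*$, so $\operatorname{err}(h^*;A\setminus Q_i)=a_i-b_i$. Lemma B.2 gives
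$$\mathbb E\,a_{i+1}\le(1+3\gamma)\,\mathbb E[a_i-b_i]\le\mathbb E\,a_i-\mathbb E\,b_i+3\gamma a_0.$$
The $b_i$ are nonincreasing, so summing over $i$ yields $\mathbb E\,b_r\le(1/r+3\gamma)a_0=O(\gamma\,\mathrm{OPT})$.

Construct $L=O(\log\frac1\delta)$ independent copies of $Q_r$. Call a copy *good* if both $D(Q_r)$ and $b_r$ are at most ten times these bounds on their expectations. Each copy is good with probability at least $0.8$. So with probability $1-\delta$, at least $3L/4$ of them are good.

Let $Q$ be the set of points lying in at least half of the copies. A point of $Q$ lies in at least $L/4$ good copies, and a point outside $Q$ misses at least $L/4$ good copies. Averaging over the good copies gives
$$D(Q)=O(\mathrm{OPT}/\gamma^2),\qquad\operatorname{err}(g;A\setminus Q)=O(\gamma\,\mathrm{OPT}).$$

**Choosing the output.** Define
$$F(h)=\operatorname{err}(h;Q)+\operatorname{err}(g;X\setminus Q)+D(\{h\ne g\}\setminus Q).$$
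Then $F(h)\ge\operatorname{err}(h)$ for every $h$, and
$$F(h^*)=\mathrm{OPT}+2\operatorname{err}(g;A\setminus Q)\le(1+O(\gamma))\,\mathrm{OPT}.$$

The second term of $F$ does not depend on $h$, and the third is known. The first is zero if $D(Q)=0$. Otherwise, $O(\gamma^{-6}\log\frac N\delta)$ labeled draws from $D$ conditioned on $Q$ estimate it for all $h$ to within $\gamma^3D(Q)=O(\gamma\,\mathrm{OPT})$, with probability $1-\delta$. The minimizer of the estimated $F$ then has error at most $(1+O(\gamma))\,\mathrm{OPT}$.

Take $\gamma$ to be a small constant times $\min\{C-1,1\}$, and replace $\delta$ by $\delta/4$. Since $\log_2N\le\mathfrak e$, the total number of queries is $O_C(\mathfrak e(\log^*\mathfrak e+\log\frac1\delta))$. ∎

## C Query Complexity Lower Bound

**Lemma C.1.** *Suppose $h_0,\dots,h_k$ and $x_1,\dots,x_k$ satisfy (1). Let $D$ be supported on these points, with $D(x_i)\propto(8C+1)^{-i}$. Then for $\varepsilon\le(8C+1)^{-k}$,*
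$$m^\circ(H,D,C,\varepsilon,\delta)\ \ge\ \frac k6\left\lceil\frac{\log(1/(2\delta))}{\log(8C)}\right\rceil .$$

*Proof.* Condition (1) forces the points to be distinct. Write $d_i=D(x_i)$ and $p=1/(8C)$. Then $\sum_{j>i}d_j\le pd_i$ and $\varepsilon\le d_k/2$.

Let $P_0$ be the noiseless labels $h_0$. Let $P_i$ be the same, except that each label at $x_i$ is flipped with probability $1-p$. Fix a correct algorithm making at most $m$ queries. Let $\mathcal E$ be the event that its output agrees with $h_0$ on all of $x_1,\dots,x_k$.

Under $P_0$ we have $\mathrm{OPT}=0$, so $\mathcal E$ has probability at least $\frac23$.

Under $P_i$ we have $\mathrm{OPT}\le\operatorname{err}(h_i)\le2pd_i$, so the permitted error is at most $d_i/4+\varepsilon\le\frac34d_i$. On $\mathcal E$ the error is at least $(1-p)d_i\ge\frac78d_i$. So $\mathcal E$ has probability at most $\delta$ under $P_i$.

Some $x_i$ is queried at most $m/k$ times in expectation under $P_0$. With probability at least $\frac23-\frac16=\frac12$ under $P_0$, the event $\mathcal E$ occurs and this point is queried at most $\lfloor6m/k\rfloor$ times. Each such query contributes a factor $p$ to the likelihood ratio of $P_i$ to $P_0$, and all other queries contribute $1$. Hence
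$$\delta\ge\tfrac12\,p^{\lfloor6m/k\rfloor},$$
which rearranges to the claim. ∎

Taking $k=\mathfrak e$ proves the lower bound in Theorem 1.3.

*Proof of Theorem 1.2.* Let $X=\{1,\dots,n\}$, $x_i=i$, $h_0\equiv0$ and $h_i(x)=\mathbf 1[x\ge i]$. These satisfy (1). Take $D$ from Lemma C.1, which gives $m^\circ\ge n/6$.

Now suppose the learner is told $\eta\ge\mathrm{OPT}$. If $\eta=0$, binary search suffices. Otherwise, call $x$ *heavy* if $D(x)\ge1000\eta$. The heavy points form a prefix, and
$$\sum_{x\text{ heavy}}\Pr[y\ne h^*(x)\mid x]\le\frac1{1000}.$$
Binary search on this prefix queries each point at most once. With probability at least $0.999$ it therefore finds the values of $h^*$ on all heavy points, using $O(\log n)$ queries.

The remaining points have total mass at most $2000\eta$, because their masses decay geometrically. The thresholds consistent with the search differ only on these points, and they form a class of VC dimension at most $1$. Draw $O(\gamma^{-2})$ labeled points from $D$ conditioned on this region and minimize the empirical error. With probability at least $0.999$, the conditional excess error is at most $\gamma/2000$. The output then has error at most $\eta+\gamma\eta$. ∎
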